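\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mrc}{\textup{MRC}}
\newcommand{\mpc}{\textup{MPC}}
\newcommand{\SPACE}{\textup{SPACE}}
\newcommand{\TISP}{\textup{TISP}}
\renewcommand{\P}{\textup{P}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\CV}{\textup{CV}}
\newcommand{\SAT}{\textup{SAT}}
\newcommand{\ESH}{\textup{ESH}}
\newcommand{\val}{\textup{val}}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}

\title{Conditional Round Hierarchies for MapReduce with Unbounded Local Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study whether more rounds give uniform deterministic MapReduce more power
when the processors are limited in memory but not in time. Our first hierarchy
theorem says that $n^\mu$ rounds decide more languages than $n^\alpha$ rounds
for all $\mu>\alpha\ge0$, with either polynomial or unbounded local time. It
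assumes that exhaustive search for the satisfiability of slightly superlinear
circuits is optimal up to a fixed polynomial factor, and under that assumption
it answers a question of Fish et al. The second concerns functions computed in
the MPC model with linear total memory and local memory $O(n^c)$. There, every
unbounded factor in the number of rounds adds power. This holds for small $c$
and up to $n^{\Omega(1)}$ rounds provided only that some problem in P needs
space $n^{\Omega(1)}$, and for all $c<1$ and polynomial round bounds under the
satisfiability assumption. Unconditionally, we simulate $R$ rounds with local
memory $S$ and polynomially many processors in space $O((R+S)\log n)$. Hence
equivalence of regular expressions needs nearly $n$ rounds whenever
$S\le n^{1-\Omega(1)}$.
\end{abstract}

\section{Introduction}

A MapReduce computation~\cite{DG08} spreads its input over many processors, none
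of which can hold all of it. The processors work separately and then exchange
data, and this is repeated for some number of rounds. Exchanging data is the
expensive part. The theoretical models therefore count rounds and treat local
work generously: the class MRC of Karloff, Suri and Vassilvitskii~\cite{KSV10}
allows any polynomial amount, and the Massively Parallel Computation (MPC)
model~\cite{BKS13,ANOY14} is usually studied with no time limit.

One of the first things to ask about a resource is whether having more of it
helps. Fish, Kun, Lelkes, Reyzin and Tur\'an~\cite{FKLRT15} asked this about
rounds. Writing $\mrc[f,g]$ for the languages decided in $O(f)$ rounds with time
$O(g)$ per processor, they derived from the Exponential Time Hypothesis (ETH)
that for all $\alpha,\beta$ there is a $\mu$ with
$\mrc[n^\alpha,n^\beta]\subsetneq\mrc[n^\mu,n^\beta]$. In their proof the extra
rounds help by supplying extra total running time, so the exponent $\beta$ has
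to be fixed in advance. They left open whether there is a hierarchy for rounds
alone, that is, whether
\[
 \mrc[n^\alpha,\poly(n)]\subsetneq\mrc[n^\mu,\poly(n)].
\]
The difficulty is that one processor on the left may run for longer than the
entire computation on the right.

We prove such hierarchies, even for unbounded local time, from hypotheses about
ordinary sequential computation. All our machines are uniform and deterministic
(Section~\ref{sec:models}). There are three main results.
\begin{enumerate}
\item Unconditionally, $R$ rounds with $S$ bits of local memory and polynomially
many processors can be simulated in space $O((R+S)\log n)$
(Theorem~\ref{thm:space}). This gives a nearly linear round lower bound for a
natural PSPACE-complete problem when memory is strongly sublinear.
\item Suppose exhaustive search is optimal, up to a fixed polynomial factor, for
the satisfiability of slightly superlinear circuits. Then the displayed
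containment is proper for \emph{all} $\mu>\alpha\ge0$, and it remains proper
with no time limit (Theorem~\ref{thm:mrc}).
\item Suppose some problem in P needs space $n^{\Omega(1)}$. Then in the MPC
model with linear total memory and a small enough local memory exponent,
$\omega(R)$ rounds compute more functions than $O(R)$ rounds, for every
constructible $R$ up to a small power of $n$ (Theorem~\ref{thm:tight}). In
particular, $O(1)$, $O(\log^*n)$, $O(\log\log n)$ and $O(\log n)$ rounds give
four different classes. Under the satisfiability hypothesis the same holds for
every memory exponent below one and every constructible polynomially bounded
$R$.
\end{enumerate}

The proofs use two ways of making unlimited local computation cheap for a
sequential simulator. The first saves space: we make the shuffle oblivious and
apply the method of Cook and Mertz~\cite{CM24}, so that all rounds share one
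copy of a processor's memory (Section~\ref{sec:space}). The second saves time. A
processor with $n^c$ bits has only $2^{O(n^c)}$ possible inputs, so an
exponential-time algorithm can tabulate its behavior once and then run the
protocol exponentially often, paying only for communication. To make the
hierarchy tight, we show that any superconstant saving in rounds can be applied
to itself logarithmically many times (Section~\ref{sec:hierarchy}).
Section~\ref{sec:open} lists what remains open.

\section{Background and Previous Work}

\subsection{MapReduce}

Roughgarden, Vassilvitskii and Wang~\cite{RVW18} proved unconditional lower
bounds of order $\log_S n$ rounds, which is constant when $S=n^{\Omega(1)}$.
They also showed that, with enough processors, a superconstant bound for a
problem in P would separate P from $\textup{NC}^1$. Much of the later work
assumes that telling one cycle from two takes $\Omega(\log n)$
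rounds~\cite{GKU19,NS22}. That conjecture is itself a statement about MPC, and
it concerns logarithmically many rounds. On the side of upper bounds, Fish et
al.\ placed sublogarithmic space in constant-round MRC. Frei and
Wada~\cite{FW19} simulated logarithmic-depth circuits in constantly many rounds,
with resources measured against the size of the circuit.

Chung, Ho and Sun~\cite{CHS20} proved nearly optimal round lower bounds relative
to a random oracle, even for randomized protocols. Without an oracle, the
familiar way to obtain polynomial lower bounds is to execute the protocol on one
machine and appeal to a sequential time bound. This is done in~\cite{FKLRT15},
by Andoni et al.~\cite{ASSWZ18} for reachability queries, and in general form by
Lingas~\cite{Lingas26}. As Lingas points out, the argument does not exclude a
protocol with few rounds. It shows only that such a protocol must do a lot of
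local work. Our lower bounds apply however much local work is done.

\subsection{Complexity}\label{subsec:complexity}

We write $\TISP(T,S)$ for the languages decided by one Turing machine in time
$O(T)$ and space $O(S)$. Let $\CV$ be the circuit value problem in the following
encoding. The first half of an $n$-bit string is a list of records of a fixed
length $\Theta(\log n)$, one for each NAND gate. A record names two operands,
each an earlier gate or a position in the second half of the string. An invalid
operand counts as $0$. The string is in $\CV$ if the last gate has value $1$.

\begin{hypothesis}\label{hyp:space}
There is a $\delta>0$ such that $\CV\notin\SPACE(n^\delta)$.
\end{hypothesis}

Since $\CV$ is P-complete under logspace reductions~\cite{Ladner75}, this says
exactly that $\P\not\subseteq\bigcap_{\varepsilon>0}\SPACE(n^\varepsilon)$. It
is consistent with Williams's simulation of multitape time $t$ in space
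$O(\sqrt{t\log t})$~\cite{Williams25}.

Our other assumption concerns time on a deterministic random-access machine. We
call it the Exhaustive Search Hypothesis. Circuits have fan-in two.

\begin{hypothesis}\label{hyp:esh}
For $b>1$, $\ESH(b)$ states that there is a $k\ge0$ such that satisfiability of
circuits with $m$ inputs and at most $m^b$ gates cannot be decided in time
$O(2^m/m^k)$. $\ESH$ states that a single $k$ works for all $b>1$.
\end{hypothesis}

Williams~\cite[Theorem~1.3]{Williams14} proved that there is a $k$ such that an
$O(2^m/m^k)$-time algorithm for every $b$ implies
$\textup{NEXP}\not\subseteq\P/\poly$, and likewise for formulas and nonuniform
$\textup{NC}^1$. The idea of using savings this small as evidence of hardness
inside P comes from Abboud, Hansen, Vassilevska Williams and
Williams~\cite{AHVW16}.

We do not use ETH, whose refutation was announced by OpenAI and by Anthropic in
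2026 (see~\cite{MIT26}; Fish et al.\ had noted that weaker assumptions suffice
for their theorems). The new algorithms take time $2^{O(G/\sqrt{\log G})}$ on
circuits with $G$ gates~\cite{BenDaniel26}. For $G=m^b$ this is slower than
exhaustive search, so they do not contradict Hypothesis~\ref{hyp:esh}.

\section{Models}\label{sec:models}

\subsection{MapReduce and MRC}

We use the uniform model of~\cite{FKLRT15}. An input $x\in\{0,1\}^n$ is
presented as the list $U_0$ of key-value pairs $\langle i,x_i\rangle$. In round
$r$, a \emph{mapper} turns each pair of $U_{r-1}$, separately, into a list of
pairs. These are grouped by key. For each key, a \emph{reducer} receives the key
and its values in lexicographic order, and returns a list of values under the
same key. The resulting pairs form $U_r$. The input is accepted if the last list
is empty. All mappers and reducers are calls to one deterministic Turing machine
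$M$, which is told $n$, $r$ and which of the two roles to play.

\begin{definition}
Such a computation is an \emph{$(R,S,K)$-machine} if on every input of length
$n$ it runs for $R$ rounds, the mappers produce at most $K$ distinct keys in
each round, and every call to $M$ halts and uses at most $S$ bits, including its
input and output.
\end{definition}

Throughout, $R,S,K$ are at most polynomial in $n$ and computable from $n$ in
space $O(S)$, and $S\ge n^{\Omega(1)}$. A list is written by concatenating
nonempty self-delimiting codes of its entries, chosen so that trailing zeros can
be recognized as padding. In particular, a call receives and produces at most
$S$ entries. We ignore finitely many input lengths when convenient.

\begin{definition}
A language is in $\mrc[f,g]$ if, for some $c<1$, it is decided by an
$(O(f),O(n^c),O(n^c))$-machine in which each call, and the computation of the
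number of rounds, takes time $O(g)$. We write $g=\poly$ for the union over all
polynomials, and $g=\infty$ if there is no time bound.
\end{definition}

\subsection{Nonuniformity}

Removing the time bound does not make the model nonuniform. Each local function
is still computed by the fixed machine $M$ in space $S$, and therefore in time
$2^{O(S)}$. Our simulations sometimes call $M$ on strings that arise in no real
execution. We stop such a call if it exceeds its space or runs for longer than
its number of configurations, and we treat its output as empty. We claim no
lower bounds for protocols whose local functions are arbitrary tables.

\subsection{Other Models of Parallel Computation}

The class MRC lets each algorithm choose its own memory exponent. In the MPC
model one usually fixes the exponent and asks for linear total memory. Fix a
rational $c\in(0,1)$, and put $s(n)=\lceil n^c\rceil$ and
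$p(n)=\lceil n/s(n)\rceil$. A string of length $n$ is cut into $p(n)$
consecutive \emph{blocks} of $s(n)$ bits, the last possibly shorter.

A \emph{program} is a deterministic Turing machine with a read-only inbox, a
write-only outbox and a binary work tape. In round $r$, processor $i$ runs the
program with read-only access to $(n,r,i)$. Its first inbox is block $i$ of the
input, or is empty if $i>p(n)$. Its outbox is a list of messages, each with an
address of $\lceil\log n\rceil$ bits. Its next inbox is the sorted list of the
messages addressed to it. A processor keeps data by sending it to itself. In the
last round, processor $i$ writes block $i$ of the output in its outbox.

\begin{definition}
$\mpc_c[f]$ is the class of length-preserving functions computed by a program in
$O(f(n))$ rounds on $O(p(n))$ processors, with $O(s(n))$ bits for each inbox,
outbox and work tape. The numbers of rounds and processors must be computable
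from $n$ in space $O(s(n))$. Every call must halt, but there is no time bound.
\end{definition}

\begin{remark}\label{rem:mpc}
An $R$-round program of this kind can be run by an
$(O(R),O(n^c\log n),O(n^{1-c}))$-machine. The keys are processor numbers. The
first mapper sends each indexed bit to the owner of its block, and later mappers
move the address of a message into the key. Dummy pairs, created by the first
mapper and renewed in each round, keep all processors active.
\end{remark}

\section{MRC in Space Complexity Classes}\label{sec:space}

A simulator with little space cannot store a whole round. It can recompute the
input of a reducer recursively, but it then keeps a partly assembled input at
every level of the recursion, and so uses space about $R\cdot S$. We replace the
product by a sum.

\begin{theorem}\label{thm:space}
A language decided by an $(R,S,K)$-machine is in $\SPACE((R+S)\log n)$. In
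particular,
\[
 \mrc[n^\alpha,\infty]\subseteq\bigcup_{c<1}\SPACE(n^\alpha\log n+n^c).
\]
\end{theorem}

The method of Cook and Mertz needs a fixed computation graph, while the
destination of a pair depends on the data. We remove this dependence first. The
gates in the next lemma are not restricted to any basis.

\begin{lemma}\label{lem:circuit}
On inputs of length $n$, an $(R,S,K)$-machine is equivalent to a Boolean circuit
with $\poly(n)$ gates, depth $O(R)$ and fan-in $O(S)$. Gates have names of
$O(\log n)$ bits. Given a name, one can compute in space $O(S)$ the fan-in of
the gate, the name of any of its inputs, and its value on any given Boolean
arguments.
\end{lemma}

\begin{proof}
A \emph{slot} is a string of $O(S)$ bits that holds one pair or is blank (all
zeros). We store each $U_r$ in $n+KS$ slots. One round consists of five steps.
\begin{enumerate}
\item Replace every slot by $S$ slots holding the output of the mapper on it,
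padded with blanks. A blank slot yields only blanks.
\item For nonblank slots $a,b$ with the same key, write $a\prec b$ if $a$ has the
smaller value, with ties broken by position. Compute the offset $o_b$, which is
the total length of the codes of the values in all slots $a\prec b$.
\item For every nonblank slot $b$, form an $S$-bit string $Y_b$. Its $\ell$th
bit is the OR, over all slots $a$, of the condition that $a$ has the same key as
$b$ and that the code of its value, when placed at offset $o_a$, has a $1$ in
position $\ell$. Thus $Y_b$ is the sorted list of values for that key, padded
with zeros.
\item Exactly one slot $b$ of each key has $o_b=0$. For this slot, apply the
reducer to the key and $Y_b$, and write the result in $S$ slots. Every other
slot yields $S$ blanks.
\item For each resulting slot, count the nonblank slots before it. Slot number
$t\ge0$ of $U_r$ is the bitwise OR of the slots whose count is $t$. At most one
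of these is nonblank, and there are at most $KS$ nonblank slots in all.
\end{enumerate}
Each step is a constant-depth combination of functions of $O(S)$ bits, ORs of
polynomially many bits, and sums of polynomially many $O(\log n)$-bit numbers.
We compute the ORs and sums by trees of arity $\lceil\sqrt S\rceil$. Since
$S\ge n^{\Omega(1)}$, these trees have constant depth, and each node reads
$O(\sqrt S\log n)=O(S)$ bits. One more tree tests whether $U_R$ is empty.

A gate is named by its round, its step and a constant number of indices, and its
inputs are found by arithmetic on these indices. Evaluating it takes elementary
string and integer operations and at most one call to $M$.
\qed
\end{proof}

Now we prove Theorem~\ref{thm:space}. The procedure below is that of Cook and
Mertz~\cite{CM24}, in the interpolation form explained by
Goldreich~\cite{Goldreich24}. We give it in full for our parameters.

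\begin{proof}
Let $d=O(S)$ bound the fan-in in Lemma~\ref{lem:circuit}, and choose a prime $q$
with $d+1<q\le2d+2$. A gate $v$ computing $f_v:\{0,1\}^e\to\{0,1\}$ has the
multilinear extension
\[
 P_v(y)=\sum_{a\in\{0,1\}^e}f_v(a)\prod_{i=1}^e
 \bigl(a_iy_i+(1-a_i)(1-y_i)\bigr)
\]
over $\mathbb F_q$. Given access to $y$, we can evaluate it term by term in
space $O(S)$. For $1\le t\le d+1$ let $\lambda_t=\prod_{u\ne t}u/(u-t)$, where
$u$ ranges over $1,\dots,d+1$. By Lagrange interpolation,
$\sum_t\lambda_t\varphi(t)=\varphi(0)$ for every polynomial $\varphi$ of degree
at most $d$.

We keep $d+1$ global registers, each holding an element of $\mathbb F_q$. Let
$\val(v)$ be the value of $v$ on the input $x$. For $\sigma=\pm1$, the procedure
$\textsc{Add}(v,j,\sigma)$ will add $\sigma\cdot\val(v)$ to register $j$ and
leave the other registers as it found them, whatever they contain. For an input
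bit this is immediate. Otherwise, let $v_1,\dots,v_e$ be the inputs of $v$, and
let $j_1,\dots,j_e$ be the first $e$ register indices other than $j$. For
$t=1,\dots,d+1$ do the following.
\begin{enumerate}
\item Multiply registers $j_1,\dots,j_e$ by $t$.
\item Call $\textsc{Add}(v_i,j_i,+1)$ for $i=1,\dots,e$.
\item Evaluate $P_v$ on these registers, and add $\sigma\lambda_t$ times the
result to register $j$.
\item Call $\textsc{Add}(v_i,j_i,-1)$ for $i=1,\dots,e$.
\item Divide registers $j_1,\dots,j_e$ by $t$.
\end{enumerate}
Let $y$ be the initial contents of registers $j_1,\dots,j_e$, and let
$a=(\val(v_i))_i$. By induction on depth, these registers hold $ty+a$ in step 3
and hold $y$ again after step 5. The polynomial $t\mapsto P_v(ty+a)$ has degree
at most $d$, so register $j$ increases in total by
$\sigma P_v(a)=\sigma\cdot\val(v)$.

Calling \textsc{Add} on the output gate with all registers zero decides the
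language. The registers take $O(S\log n)$ bits. The recursion has depth $O(R)$,
and a frame holds only $v,j,\sigma,t,i$ and a step number, which take
$O(\log n)$ bits. No other workspace has to survive a recursive call, so one
area of $O(S)$ bits serves all levels.
\qed
\end{proof}

\begin{corollary}\label{cor:regex}
No $(R,S,K)$-machine with $R+S=o(n/\log n)$ decides whether two regular
expressions are equivalent. In particular, this problem is not in
$\mrc[n^\alpha,\infty]$ for any $\alpha<1$.
\end{corollary}

\begin{proof}
Every language in $\SPACE(n)$ reduces to inequivalence of regular expressions by
a logspace reduction with linear output length~\cite{SM73}. By
Theorem~\ref{thm:space}, such a machine would therefore let us decide each of
these languages in space $o(n)$. This contradicts the space hierarchy theorem.
\qed
\end{proof}

\begin{remark}
A multitape Turing machine with polynomial running time $t\ge n$ is simulated by
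an $(O(\sqrt t),O(\sqrt t\log n),O(\sqrt t))$-machine. The tapes are stored in
blocks of $\sqrt t$ cells, and one reducer repeatedly fetches the blocks around
the heads and performs $\sqrt t$ steps. So Theorem~\ref{thm:space} contains the
square-root space bound of~\cite{Williams25} for such $t$, up to logarithmic
factors. A simulation in space $(R+S)^{1-\varepsilon}$ would improve that bound.
\end{remark}

\section{Hierarchy Theorems}\label{sec:hierarchy}

This section contains our two hierarchy theorems. The first is about languages
in the model of Fish et al. The machine with fewer rounds may use more time and
a larger memory exponent than the machine it tries to simulate.

\begin{theorem}\label{thm:mrc}
Suppose $\ESH$ holds. Then for all reals $0\le\alpha<\mu$,
\[
 \mrc[n^\alpha,\poly]\subsetneq\mrc[n^\mu,\poly]
 \quad\text{and}\quad
 \mrc[n^\alpha,\infty]\subsetneq\mrc[n^\mu,\infty].
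\]
Moreover, there is a constant $\gamma$ such that
$\mrc[n^{\alpha+\gamma},\poly]\not\subseteq\mrc[n^\alpha,\infty]$ for every
$\alpha\ge0$.
\end{theorem}

The second is about functions in the MPC model. Its gap is as small as possible,
because the classes ignore constant factors. A \emph{round bound} is a
nondecreasing, polynomially bounded, positive integer function that is
computable from $n$ in space $O(\log n)$.

\begin{theorem}\label{thm:tight}
Let $c\in(0,1)$ be rational, and let $R,R'$ be round bounds with
$R'(n)/R(n)\to\infty$. Suppose that at least one of the following holds.
\begin{enumerate}
\item[(a)] Hypothesis~\ref{hyp:space} holds with some $\delta>c$, and
$R(n)=O(n^{\delta'})$ for some $\delta'<\delta$.
\item[(b)] $\ESH(b)$ holds for some $b$ with $1<b<1/c$.
\end{enumerate}
Then $\mpc_c[R]\subsetneq\mpc_c[R']$.
\end{theorem}

We begin with the second sequential simulation, which is table lookup in the
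style of the Four Russians method~\cite{ADKF70}.

\begin{lemma}\label{lem:tables}
For every $(R,S,K)$-machine there is a random-access algorithm that, after
$2^{O(S)}$ steps of preprocessing depending only on $n$, simulates the machine
on any input of length $n$ in time $R\,(n+K)\,S^{O(1)}$. The exponent of $S$ is
an absolute constant.
\end{lemma}

\begin{proof}
For each round and each string of at most $S$ bits, compute the outputs of the
mapper and the reducer, and store them in an array indexed by the round and the
string. This takes time $R\cdot2^{O(S)}=2^{O(S)}$. A round now takes at most
$n+KS$ lookups for the mappers, a merge sort of at most $KS$ pairs, and at most
$K$ lookups for the reducers. All addresses, entries and pairs have $O(S)$ bits,
and $\log n=O(S)$.
\qed
\end{proof}

The preprocessing is far too slow for a single input. It pays off on a family of
problems that an exhaustive search solves exponentially often. For rational
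$\kappa\ge0$, let $\SAT_\kappa$ be the set of strings $w$ that can be turned
into a member of $\CV$ by changing only the last $\lceil\kappa\log|w|\rceil$
bits. Thus $\SAT_0=\CV$, and every $\SAT_\kappa$ is in $\TISP(\poly(n),n)$.

\begin{lemma}\label{lem:search}
There is an absolute constant $a_0$ with the following property. Let $1<b<1/c$
and $\kappa\ge\alpha+a_0+k$, where $\alpha,k\ge0$. If an
$(O(n^\alpha),O(n^c),O(n))$-machine decides $\SAT_\kappa$, then satisfiability
of circuits with $m$ inputs and at most $m^b$ gates can be decided in time
$O(2^m/m^k)$.
\end{lemma}

\begin{proof}
Choose a rational $b'$ with $b<b'<1/c$, and let $n=2\lceil m^{b'}\rceil$.
Convert the circuit to NAND gates. Its description has $O(m^b\log m)$ bits, so
it fits in the first half of an $n$-bit string, preceded by dummy gates. Let its
inputs be the last $m$ positions of the string. Put
$h=\lceil\kappa\log n\rceil$, which is less than $m$ for large $m$.

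Carry out the preprocessing of Lemma~\ref{lem:tables} for length $n$. Since
$b'c<1$, this takes time $2^{O(n^c)}=2^{o(m)}$. Then, for each assignment to the
first $m-h$ inputs, simulate the machine on the corresponding string. The
circuit is satisfiable if and only if some simulation accepts. Writing down a
string and simulating the machine on it takes time $O(n^{\alpha+a_0})$ for an
absolute constant $a_0$. Since $n\ge m$, the total time is
\[
 2^{o(m)}+O\bigl(2^{m-h}n^{\alpha+a_0}\bigr)
 \le 2^{o(m)}+O\bigl(2^m/n^{k}\bigr)=O(2^m/m^k),
\]
as claimed.
\qed
\end{proof}

So, under $\ESH$, the number of rounds needed for $\SAT_\kappa$ grows without
bound in the exponent as $\kappa$ grows. The next lemma says that the exponent
starts at zero and makes no jumps. Its routine proof is in the appendix.

\begin{lemma}\label{lem:upper}
Let $\varepsilon>0$ be rational and let $g\in\{\poly,\infty\}$. Then
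$\SAT_0\in\mrc[n^\varepsilon,\poly]$. If $\SAT_\kappa\in\mrc[n^\alpha,g]$, then
$\SAT_{\kappa+\varepsilon}\in\mrc[n^{\alpha+\varepsilon},g]$.
\end{lemma}

Now we prove Theorem~\ref{thm:mrc}.

\begin{proof}
Let $k$ be the constant in $\ESH$. Whatever exponent $c<1$ an MRC machine uses,
there is a $b$ with $1<b<1/c$. Hence Lemma~\ref{lem:search} gives
\begin{equation}\label{eq:lower}
 \SAT_\kappa\notin\mrc[n^\alpha,\infty]
 \qquad\text{whenever }\kappa\ge\alpha+a_0+k.
\end{equation}
Suppose $\mrc[n^\alpha,g]=\mrc[n^\mu,g]$ for $g=\poly$ or $g=\infty$, and choose
a rational $\varepsilon$ with $0<\varepsilon\le\mu-\alpha$. By
Lemma~\ref{lem:upper}, $\SAT_0$ lies in this class. If $\SAT_{j\varepsilon}$
lies in it, then
\[
 \SAT_{(j+1)\varepsilon}\in\mrc[n^{\alpha+\varepsilon},g]
 \subseteq\mrc[n^\mu,g]=\mrc[n^\alpha,g].
\]
So the class contains $\SAT_{j\varepsilon}$ for every $j$,
contradicting~\eqref{eq:lower}.

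For the last claim, take $\kappa=\lceil\alpha+a_0+k\rceil$.
Lemma~\ref{lem:upper} puts $\SAT_\kappa$ in $\mrc[n^{\kappa+1},\poly]$, so
by~\eqref{eq:lower} we may take $\gamma=a_0+k+2$.
\qed
\end{proof}

That proof used the collapse a constant number of times. For
Theorem~\ref{thm:tight} we need to use it about $\log n$ times, and so all the
uses must come from one algorithm. We get this algorithm from a universal
function. Iterating a hypothetical speedup of a universal machine is a classical
idea, used for example for nondeterministic time in~\cite{SFM78}. What we have
to control here is the growth of the memory.

Fix $c$ and $R'$, and define $\mathcal U$ on strings $z$ of length $N$ as
follows. The first block of $z$ should begin with a self-delimiting
\emph{header} of at most $\sqrt{s(N)}$ bits, consisting of a program and a
parameter string. Run this program on $z$ for exactly $R'(N)$ rounds on $p(N)$
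processors. Give each processor read-only access to the header, and allow it
$s(N)$ bits for each of its inbox, outbox and work tape. Then $\mathcal U(z)$ is
the output. If anything is malformed, a call fails to halt, or a bound is
exceeded, then $\mathcal U(z)=0^N$. The appendix proves the following.

\begin{lemma}\label{lem:universal}
$\mathcal U\in\mpc_c[R']$.
\end{lemma}

\begin{lemma}\label{lem:boot}
Let $R,R'$ be as in Theorem~\ref{thm:tight}, and suppose
$\mathcal U\in\mpc_c[R]$. Then for every rational $\eta\in(0,c)$, every language
in $\TISP(\poly(n),n)$ is decided by an
\[
 \bigl(O(R(\lfloor n^{1+\eta}\rfloor)),\;O(n^{c(1+\eta)}\log n),\;O(n)\bigr)
 \text{-machine}.
\]
\end{lemma}

\begin{proof}
Let $A$ be a program witnessing $\mathcal U\in\mpc_c[R]$. Let $T$ be a one-tape
Turing machine that decides the language in space $O(n)$ and time $n^k$. We may
assume that $T$ leaves its answer in the first cell and that a halted
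configuration does not change. Record the head and the state in the cell being
scanned, and cut a configuration $w$ into $O(p(n))$ \emph{pieces} of $s(n)$
cells. Let $T^t(w)$ be the configuration $t$ steps after $w$.

We will choose integer constants $D$ and $g$. Put $N_j=D^{j+1}n$ for
$0\le j\le\log n$. Let $z_j(w)$ be the string of length $N_j$ whose first block
holds the header $(\Pi,n,D,g,j)$ and whose block $i+1$ holds piece $i$ of $w$,
with zeros everywhere else. Here $\Pi$ is the following program, which does not
depend on $n,D,g$ or $j$.
\begin{itemize}
\item At level $0$, processors holding neighboring pieces exchange their
boundary cells and perform one step of $T$.
\item At level $j+1$, the processors turn $z_{j+1}(w)$ into $z_j(w)$. This is a
local operation: they discard padding, and processor $1$ lowers the level in the
header. They then run $A$ for input length $N_j$ a total of $g$ times, using the
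output of each run as the input of the next.
\end{itemize}
In both cases the processors then hold their pieces until the last round, in
which they output them with the original header and padding. We claim that
\begin{equation}\label{eq:level}
 \mathcal U(z_j(w))=z_j\bigl(T^{g^j}(w)\bigr)
\end{equation}
for every configuration $w$ in a computation of $T$ on an input of length $n$.
Since $A$ computes $\mathcal U$, this follows by induction on $j$, provided that
$\Pi$ stays within the bounds in the definition of $\mathcal U$. We now check
those bounds.

There is a constant $C$, depending only on $A$, $T$ and $c$, for which the
following holds whenever $D,g$ are fixed and $n$ is large. At level $j+1$, the
program $\Pi$ needs at most
\[
 C\,p(N_j)\text{ processors},\qquad C\,s(N_j)\text{ bits per tape},\qquad
 gC\,R(N_j)\text{ rounds}.
\]
The only exceptions are the first inbox and the last outbox. These are blocks of
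a string of length $N_{j+1}$, so they have legal size, and their padding is
skipped or written using a counter. The constant $C$ does not depend on $D$, $g$
or $j$, because $\Pi$ executes the fixed program $A$ directly, one run at a
time, and its additional counters take $O(\log n)=o(s(n))$ bits. At level $0$,
the header and the pieces occupy fewer than $C\,p(n)$ blocks, and $\Pi$ needs
$C\,s(n)$ bits per tape and a constant number of rounds.

First choose $D\ge2$ so that $C\,s(N)\le s(DN)$ and $C\,p(N)\le p(DN)$ for all
large $N$. This is possible because $0<c<1$. It ensures that the strings
$z_j(w)$ are well defined and that the bounds on memory and processors hold at
every level. The headers have $O(\log n)$ bits, so they are legal too. Next let
$g=D^{\lceil2k/\eta\rceil}$. Since $R'/R\to\infty$ and $N_j\ge n$, for large $n$
we have, for all $j$ at once,
\[
 gC\,R(N_j)\le R'(N_j)\le R'(N_{j+1}).
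\]
Also $R'(N_0)\to\infty$, so level $0$ has enough rounds. This
proves~\eqref{eq:level}.

Let $J=\lfloor\eta\log_Dn\rfloor-1$. Then $N_J\le n^{1+\eta}$, and $g^J\ge n^k$
for large $n$. To decide the language, form $z_J(w)$ for the initial
configuration $w$, run $A$ \emph{once}, and read the answer from the first
piece. Forming $z_J(w)$ only requires sending each input bit to the owner of its
piece. The run takes $O(R(N_J))$ rounds, $O(N_J^{c})$ bits per processor and
$O(N_J^{1-c})=o(n)$ processors. The conversion in Remark~\ref{rem:mpc} gives the
required machine.
\qed
\end{proof}

Next we prove Theorem~\ref{thm:tight}.

\begin{proof}
The containment is clear. If it is an equality, then
$\mathcal U\in\mpc_c[R]$ by Lemma~\ref{lem:universal}, so Lemma~\ref{lem:boot}
applies.

In case (a), choose $\eta$ so small that $(1+\eta)\max(c,\delta')<\delta$. Apply
Lemma~\ref{lem:boot} to $\CV$, and apply Theorem~\ref{thm:space} to the
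resulting machine. This gives $\CV\in\SPACE(n^\delta)$, a contradiction.

In case (b), choose $\eta$ and $c'$ with $c(1+\eta)<c'<1/b$, and choose $\alpha$
with $R(\lfloor n^{1+\eta}\rfloor)=O(n^\alpha)$. By Lemma~\ref{lem:boot}, every
$\SAT_\kappa$ is decided by an $(O(n^\alpha),O(n^{c'}),O(n))$-machine, with the
same $\alpha$ and $c'$ for all $\kappa$. Lemma~\ref{lem:search} now gives an
$O(2^m/m^k)$-time algorithm for every $k$, contradicting $\ESH(b)$.
\qed
\end{proof}

We close the section with three consequences. The first restates part of
Theorem~\ref{thm:tight} as an implication that needs no hypothesis.

\begin{corollary}
Suppose that for arbitrarily small $c>0$ there are polylogarithmic round bounds
$R,R'$ with $R'/R\to\infty$ and $\mpc_c[R]=\mpc_c[R']$. Then
$\P\subseteq\SPACE(n^\varepsilon)$ for every $\varepsilon>0$, and
$\textup{NEXP}\not\subseteq\P/\poly$.
\end{corollary}

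\begin{proof}
By Theorem~\ref{thm:tight}, Hypothesis~\ref{hyp:space} fails, and $\ESH(b)$
fails for every $b$. The conclusions follow from the results of Ladner and
Williams quoted in Section~\ref{subsec:complexity}.
\qed
\end{proof}

Fish et al.\ decide every language in $\SPACE(o(\log n))$ in two rounds. Under a
stronger form of $\ESH$, no fixed polynomial number of rounds suffices for
logarithmic space.

\begin{corollary}
Suppose that, for some constant $a$, $\ESH$ holds even for circuits of depth at
most $a\log m$. Then $\SPACE(\log n)\not\subseteq\mrc[n^\alpha,\infty]$ for
every $\alpha$.
\end{corollary}

\begin{proof}
Conversion to NAND gates gives depth at most $a'\log m$ for a constant $a'$.
Restrict $\CV$ to strings whose last gate has depth at most $a'\log n$. A
depth-first evaluation that stores only the current path and the partial values
along it decides this language in logarithmic space. The corresponding versions
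of $\SAT_\kappa$ are therefore in $\SPACE(\log n)$. The proofs of
Lemma~\ref{lem:search} and of~\eqref{eq:lower} apply to them unchanged.
\qed
\end{proof}

Finally, Lemma~\ref{lem:tables} applies to natural problems in P. The next
corollary says, for example, that deciding edit distance in $n^{0.99}$ rounds
with near-linear total memory, for every memory exponent, would give a
breakthrough in formula satisfiability. This is so even if the processors use
exponential time.

\begin{corollary}
Suppose there is an $\varepsilon>0$ such that, for every $c>0$, some
$(R,O(n^c),K)$-machine with $R\,(n+K)=O(n^{2-\varepsilon})$ decides whether two
binary strings are within a given edit distance. Then for all $b,k$,
satisfiability of formulas with $m$ variables and size $m^b$ can be decided in
time $O(2^m/m^k)$. Consequently \textup{NEXP} is not contained in nonuniform
$\textup{NC}^1$.
\end{corollary}

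\begin{proof}
We may assume $\varepsilon\le1$. Abboud et al.~\cite{AHVW16} reduce
satisfiability of a branching program with $h$ variables, length $\ell$ and
constant width to edit distance on binary strings. Both the length of the
strings and the time of the reduction are $2^{h/2}\ell^{O(1)}$. Balance the
formula and convert it to a width-$5$ program of length
$m^{O(b)}$~\cite{Barrington89}. Put $h=2\lceil\kappa\log m\rceil$, and apply the
reduction after each assignment to the first $m-h$ variables. The instances have
length at most $N=m^{\kappa+O(b)}$.

Choose $c$ so small that $N^c\le\sqrt m$ and that the factor $S^{O(1)}$ in
Lemma~\ref{lem:tables} is $O(N^{\varepsilon/2})$. Preprocessing for all lengths
up to $N$ takes time $2^{o(m)}$. Solving all the instances takes time
$O(2^{m-h}N^{2-\varepsilon/2})=2^m\,m^{O(b)-\varepsilon\kappa/2}$, which is
$O(2^m/m^k)$ for large $\kappa$. The last claim follows
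from~\cite{Williams14}.
\qed
\end{proof}

\section{Discussion and Open Problems}\label{sec:open}

We have shown, under hypotheses about sequential space and time, that local
computation cannot substitute for rounds in uniform deterministic MapReduce.

Proving Theorem~\ref{thm:mrc} with no hypothesis would require a new lower bound
for Turing machines. To see this, suppose $\SPACE(n)\subseteq\TISP(n^a,n)$ for
some $a\ge2$, which as far as we know has not been ruled out. Storing one round
at a time puts any language of $\mrc[n^\mu,\infty]$ in $\SPACE(n^e)$ for some
$e<2$. By padding, the language is then in $\TISP(n^{2a},n^e)$. Simulating one
step per round puts it in $\mrc[n^{2a},\poly]$, so the hierarchy collapses. It
would still be interesting to weaken $\ESH$ to a hypothesis that tolerates a
constant factor in the exponent.

Theorem~\ref{thm:tight} compares algorithms whose memories agree up to a
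constant factor. Its separating problem is a function, and the algorithm with
more rounds may itself use exponential local time. Can the separation be
witnessed by a language, or by a natural problem? Our methods also do not
separate $\log^i n$ from $\log^{i+1}n$ rounds in MRC. There a simulation may
enlarge the memory polynomially, and Lemma~\ref{lem:boot} cannot afford that at
each of its levels. Finally, we leave open the extension to randomized protocols
and the question of Fish et al.\ about uniform $\textup{AC}^0$.

\section*{Appendix}
\appendix

\section{MRC Algorithms for $\SAT_\kappa$}

Here we prove Lemma~\ref{lem:upper}. A reducer sends a message by outputting a
value that contains the destination, which the next mapper turns into the key.

\begin{proof}
For the first claim we may assume $\varepsilon\le1/2$. Divide the gate records,
and also the bits of the second half of the input, into consecutive groups of
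$G=\lceil n^{1-\varepsilon}\rceil$. Give each of the $O(n^\varepsilon)$ groups
its own key. Process the groups of gates in order. The current group requests
the at most $2G$ operands that lie outside it. Their owners already know these
values and reply, and the group then evaluates its gates. Each group takes
$O(1)$ rounds, and each reducer uses $O(G\log^2n)$ bits and polynomial time. So
the exponent $c=1-\varepsilon/2$ suffices.

For the second claim, let $M$ decide $\SAT_\kappa$ with memory exponent $c$. The
language $\SAT_{\kappa+\varepsilon}$ frees at most $\varepsilon\log n+1$ further
positions. So $w$ belongs to it if and only if $M$ accepts one of at most
$2n^\varepsilon$ strings obtained by overwriting those positions. Keep a copy of
$w$ under $O(\sqrt n)$ keys, and use one more key as a coordinator. A prefix bit
distinguishes these keys from those of $M$.

Run $M$ on the strings one after another. The round number determines the
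current string $w'$ and the current round of $M$. At the start of a run, the
holders of $w$ emit the pairs $\langle i,w'_i\rangle$ as values, and the next
mapper applies the first mapper of $M$ to them. At the end of a run, each
reducer of $M$ with nonempty output discards it and sends one flag to the
coordinator. There are $O(n^c)$ flags, and the run accepts exactly when there
are none. In the last round the coordinator outputs a pair if no run accepted,
and nothing else is output. This takes $O(n^{\alpha+\varepsilon})$ rounds with
memory exponent $\max(c,2/3)$, and it preserves polynomial local time.
\qed
\end{proof}

\section{The Universal Function}

Here we prove Lemma~\ref{lem:universal}. The simulator has to obey its own
memory bounds even when the simulated program does not. We use Goodrich's
deterministic sorting algorithm~\cite{Goodrich99}. It sorts $t$ items, held $h$
per processor, in $O(\log t/\log(h+1))$ rounds, with each processor holding,
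sending and receiving $O(h)$ items.

\begin{proof}
Write $s=s(N)$. Arrange the processors in a tree of arity
$\lfloor s^{1/3}\rfloor$, which has constant depth. Broadcast the header along
this tree. Each processor then keeps a copy.

To simulate a round, processor $i$ interprets the program on its current inbox.
This takes $O(s)$ bits, including a counter that detects a call that does not
halt. If the call is illegal, the processor raises a failure flag and empties
its outbox. It holds on to its outbox without delivering it.

Addresses have $\lceil\log N\rceil$ bits, so an outbox contains $O(s/\log N)$
messages. For each message, form a record of $O(\log N)$ bits giving its address
and its encoded length. Pad with dummy records so that every processor has the
same number $\Theta(s/\log N)$, and sort the records by address in $O(1)$
rounds. Records with the same address are now consecutive. A segmented prefix
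sum along the tree finds the total length for each address in $O(1)$ rounds. If
any total exceeds $s$, a failure flag is raised.

Combine and broadcast the flags along the tree. If none was raised, deliver the
messages, which is now known to be safe. Otherwise the processors idle and
output zeros at the end. Malformed headers and output blocks of the wrong length
are handled by the same flags. Each simulated round takes $O(1)$ rounds, with
$O(p(N))$ processors and $O(s)$ bits per tape.
\qed
\end{proof}

\end{document}
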